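# Convergence Rate of Randomized Subgradient Algorithms with Outdated Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the randomized incremental subgradient method for minimizing a sum of many convex functions, with a stepsize proportional to the error in the cost. Since the cost is expensive to evaluate, Nedić and Bertsekas evaluate it once every $M$ iterations, and compensate by dividing the stepsize by a number larger than $M/2$. We ask how much damping an outdated function value really requires.

The answer is $\frac14\ln M$, to within an additive constant of 4. With more damping, the method converges with probability 1 on every problem with bounded subgradients and an optimal solution. With less, it can diverge geometrically, or be attracted to a nonoptimal periodic orbit of a polyhedral problem. We also improve the known rate estimates for this stepsize rule by factors of order up to $M/\ln M$, and we show that damping of order $\ln M$ suffices under arbitrary delays of at most $M$ iterations.

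**Keywords:** nondifferentiable optimization, incremental subgradient methods, Polyak stepsize, delays, last iterate.

## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X, \tag{1}$$

where each $f_i:\Re^n\to\Re$ is convex and $X\subset\Re^n$ is nonempty, closed, and convex. We write $f^*$ for the optimal value and $X^*$ for the optimal set. In Lagrangian relaxation, $X$ is the nonnegative orthant, the $f_i$ are polyhedral, and one evaluation of $f$ requires the solution of $m$ subproblems.

The randomized incremental subgradient method is

$$x_{k+1}=\mathcal P_X\big[x_k-\alpha_k\,g(\omega_k,x_k)\big], \tag{2}$$

where $\mathcal P_X$ is the projection on $X$, $\omega_k$ is drawn uniformly from $\{1,\dots,m\}$, and $g(i,x_k)$ is a subgradient of $f_i$ at $x_k$ of norm at most $C$. The analog of Polyak's stepsize [11] for this method is $(f(x_k)-f^*)/(mC^2)$. It needs no target accuracy, distance bound, or growth constant, but it uses all $m$ components at every iteration. Nedić and Bertsekas [8], [9] therefore hold the stepsize fixed over cycles of $M$ iterations:

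$$\alpha_k=\frac{f(x_{Mp})-f^*}{\theta\,mC^2},\qquad k=Mp,\dots,M(p+1)-1. \tag{3}$$

We call $\theta$ the *damping*. Their choice is $\theta=M/\gamma$ with $0<\gamma<2$. For $\gamma=1$, the expected number of cycles needed to reach accuracy $\epsilon$ is at most

$$Q=\frac{m^2C^2\big(dist(x_0,X^*)\big)^2}{\epsilon^2}$$

([8], Proposition 3.9). This is also their bound for the fixed order method. Thus, with the natural choice $M=m$, the factor of $m$ that randomization gains under a constant stepsize is lost.

In this paper we determine how much damping is necessary. Let $\theta_M^*$ be the smallest number such that, for every $\theta>\theta_M^*$, the method (2)–(3) converges with probability 1 to an optimal solution on every problem, in any dimension, that satisfies the assumptions of Section 2. The results of [8], [9] give $\theta_M^*\le M/2$. We prove that

$$\frac14\ln\frac M2\ \le\ \theta_M^*\ \le\ \frac14\ln(2M+1)+\frac72. \tag{4}$$

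For $M=10^6$, this places $\theta_M^*$ between 3.2 and 7.2, whereas $M/2=500{,}000$.

Later work on stochastic Polyak stepsizes has taken other directions. Oberman and Prazeres [10] suggest periodic evaluation (their Remark 3.2), but analyze evaluation at every iteration. Loizou et al. [7] use the value of the sampled component only, and in general obtain convergence to a neighborhood of the optimum. We know of no earlier convergence result for the rule (3) with $\theta=o(M)$ on this class of problems, and of no earlier proof that $\theta$ must grow with $M$.

The logarithm in Eq. (4) comes from the behavior of the last iterate of a cycle. For predetermined stepsizes, the last iterate has been studied by Shamir and Zhang [13], Harvey et al. [4], Zamani and Glineur [14], Liu and Zhou [6], and, in fixed dimension, Beretta et al. [1], [2]. The exact deterministic bound of [14] contains the constant $\frac14$. We borrow the moving comparison point of [14], which was combined with exponential moments in [6], and our examples use triangular linear forms similar to those of [4].

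The new difficulty is feedback, since the error at the end of one cycle determines the stepsize of the next. To prove convergence we need a second moment estimate with the sharp constant, and we must control the distance to $X^*$, which may increase over a cycle. To prove divergence we need a bad cycle that reproduces itself forever in finite dimension.

Section 2 estimates how much the cost can increase along the method. Section 3 proves Eq. (4) and gives convergence rates for known and unknown $f^*$. Section 4 treats arbitrary bounded delays.

## 2 An Estimate for the Increase of the Cost

Let $x_0\in X$ be given, and let $\mathcal F_k$ be the $\sigma$-field generated by $\omega_0,\dots,\omega_{k-1}$. The following assumptions are in force throughout.

**Assumption 2.1:** (Sampling and Subgradient Boundedness). The $\omega_k$ are independent and uniform on $\{1,\dots,m\}$. The stepsize $\alpha_k\ge0$ and the subgradients $g(i,x_k)\in\partial f_i(x_k)$ are $\mathcal F_k$-measurable, and $\|g(i,x_k)\|\le C$ for all $i$ and $k$.

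**Assumption 2.2:** (Solvability). Problem (1) has an optimal solution.

Each $\mathcal F_k$ is finite, so random variables that depend on finitely many iterations are bounded. We write $t_+=\max\{t,0\}$, use a prime for transposition, and normalize as follows:

$$F=\frac f{mC},\quad g_k=\frac{g(\omega_k,x_k)}C,\quad a_k=C\alpha_k,\quad \Delta_k=\frac{f(x_k)-f^*}{mC},\quad d_k=dist(x_k,X^*).$$

Then $x_{k+1}=\mathcal P_X[x_k-a_kg_k]$ with $\|g_k\|\le1$, and $\bar g_k=E\{g_k\mid\mathcal F_k\}$ is a subgradient of $F$ at $x_k$. The rule (3) becomes $a_k=\Delta_{Mp}/\theta$. For all $y\in X$,

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2a_kg_k'(x_k-y)+a_k^2, \tag{5}$$

$$F(x_k)-F(y)\le\bar g_k'(x_k-y)\le\|x_k-y\|. \tag{6}$$

In particular,

$$\Delta_k\le d_k,\qquad \Delta_{k+1}\le\Delta_k+a_k, \tag{7}$$

$$E\{d_{k+1}^2\mid\mathcal F_k\}\le d_k^2-2a_k\Delta_k+a_k^2. \tag{8}$$

We first record a standard convergence criterion.

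**Lemma 2.1:** If $\sum_kE\{a_k^2+\Delta_k^2\}<\infty$, then $\{x_k\}$ converges to an optimal solution with probability 1.

**Proof:** If $Y_k$ and $Z_k$ are nonnegative and adapted, $E\{Y_{k+1}\mid\mathcal F_k\}\le Y_k+Z_k$, and $\sum_kZ_k<\infty$, then $Y_k$ converges with probability 1 [12]. Hence, by Eqs. (5)–(6), with probability 1 the sequence $\|x_k-y\|$ converges for every $y$ in a countable dense subset of $X^*$, and therefore for every $y\in X^*$. Also $\Delta_k\to0$ with probability 1. So $\{x_k\}$ is bounded and has a limit point $y\in X^*$, and for this $y$ the limit of $\|x_k-y\|$ is 0. **Q.E.D.**

Define
$$h(T)=\tfrac14\ln(2T+1).$$
The next proposition says that $T$ steps of size $a$ are unlikely to raise $F$ by much more than $a\,h(T)$. It allows the stepsizes to depend on the past, as needed in Section 4.

**Proposition 2.1:** Let $j\ge0$ and $T>0$ be fixed, and let $a>0$ be $\mathcal F_j$-measurable. Let $\nu\ge j$ be a bounded stopping time such that

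$$a_k\le a\quad\text{for } j\le k<\nu,\qquad \sigma:=\frac1a\sum_{k=j}^{\nu-1}a_k\le T.$$

Then, for $s\in(0,1)$ and $\lambda=2(1-s)$,

$$E\left\{\exp\left(\lambda\Big[\frac{\Delta_\nu-\Delta_j}{a}-s(T+1-\sigma)\Big]\right)\,\Big|\,\mathcal F_j\right\}\le\exp\Big(\frac{\lambda h(T)}s\Big). \tag{9}$$

**Proof:** By conditioning on $\mathcal F_j$ and replacing $X$, $x_k$, $F$ with $X/a$, $x_k/a$, $F(a\,\cdot)/a$, we may assume that $j=0$ and $a=1$. For $k\le\nu$, let $\sigma_k=\sum_{i<k}a_i$ and $t_k=2s(T+1-\sigma_k)$. Starting from $z_0=x_0$, define for $k<\nu$ the $\mathcal F_k$-measurable quantities

$$c_k=\frac{a_k}{t_{k+1}},\qquad z_{k+1}=\frac{z_k+c_kx_k}{1+c_k}\in X,\qquad u_k=x_k-z_{k+1}=\frac{x_k-z_k}{1+c_k}.$$

Consider the potential

$$P_k=F(z_k)+\frac{\|x_k-z_k\|^2}{2t_k}.$$

Convexity gives $(1+c_k)F(z_{k+1})\le F(z_k)+c_kF(x_k)$, so that

$$F(z_{k+1})-F(z_k)\le c_k\big(F(x_k)-F(z_{k+1})\big)\le c_k\bar g_k'u_k.$$

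Combining this with Eq. (5) for $y=z_{k+1}$, we obtain

$$P_{k+1}-P_k\le c_k(\bar g_k-g_k)'u_k+\frac{a_kc_k}2+\frac{\|u_k\|^2}2\left(\frac1{t_{k+1}}-\frac{(1+c_k)^2}{t_k}\right).$$

We have $t_k=(1+2sc_k)t_{k+1}$. Since $2s+\lambda=2$, we also have $(1+c_k)^2\ge(1+2sc_k)(1+\lambda c_k)$. The expression in large parentheses is therefore at most $-\lambda c_k/t_{k+1}$, which is at most $-\lambda c_k^2$ because $a_k\le1$. Thus

$$P_{k+1}-P_k-\frac{c_k}2\le c_k(\bar g_k-g_k)'u_k-\frac\lambda2c_k^2\|u_k\|^2.$$

Hoeffding's lemma [5] states that $E\{\exp(\xi-E\{\xi\})\}\le\exp(B^2/2)$ when $|\xi|\le B$. Applying it conditionally on $\mathcal F_k$ to $\xi=-\lambda c_kg_k'u_k$, we see that

$$\exp\Big(\lambda\Big[P_k-P_0-\frac12\sum_{i<k}c_i\Big]\Big),$$

stopped at $\nu$, is a supermartingale. Its expected value at $\nu$ is thus at most 1.

By Jensen's inequality and $a_k\le1$,

$$\int_{\sigma_k}^{\sigma_{k+1}}\frac{dv}{T+\frac12-v}\ge\frac{a_k}{T+\frac12-\sigma_{k+1}+\frac{a_k}2}\ge2sc_k.$$

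The integral over $[0,T]$ equals $\ln(2T+1)$, so $\frac12\sum_{k<\nu}c_k\le h(T)/s$. Finally, $P_0=F(x_0)$, and by Eq. (6),

$$F(x_\nu)\le F(z_\nu)+\|x_\nu-z_\nu\|\le P_\nu+\frac{t_\nu}2=P_\nu+s(T+1-\sigma).$$

These relations yield Eq. (9). **Q.E.D.**

## 3 Dynamic Stepsize with Periodic Function Evaluations

In this section we write $h=h(M)$ and $b=h+2$. All our positive results rest on the following relation for a single cycle. The idea is that a cycle is unlikely to end with a large error unless the error was large throughout the cycle, and in that case the distance to $X^*$ has decreased.

**Proposition 3.1:** Let $\theta>0$, and suppose that $a_k=r/\theta$ for $j\le k<j+M$, where $r\ge0$ is $\mathcal F_j$-measurable. Let $\tilde r$ be a random variable such that

$$0\le\tilde r\le\min\big\{\Delta_{j+M},\ r+(\Delta_{j+M}-\Delta_j)_+\big\}. \tag{10}$$

Then, for $0\le w\le M/(\theta+2h)$,

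$$E\{d_{j+M}^2+w\tilde r^2\mid\mathcal F_j\}\le d_j^2+\frac{M+wb^2}{\theta^2}\,r^2. \tag{11}$$

**Proof:** All expectations are conditional on $\mathcal F_j$. If $r=0$, the iterates do not move and $\tilde r=0$, so assume that $a=r/\theta>0$. For $0\le i<M$, let $W_i=(\Delta_{j+M}-\Delta_{j+i})/a$. Proposition 2.1, applied from iteration $j+i$ with $T=\sigma=M-i$, gives

$$E\{\exp(\lambda W_i)\}\le\exp\big(\lambda(s+h/s)\big).$$

We combine this with the inequality $t_+^2\le c^2\exp(2(t-c)/c)$, valid for all $t$ and all $c>0$, by taking $\lambda=2/c$ and $s=1-1/c$. For $c=b$ we have

$$s+\frac hs=b-\frac1b-\frac1{b-1}\le b-\frac2b.$$

Since $b\ge2$, it follows that

$$E\{(W_i)_+^2\}\le b^2e^{-4/b^2}\le\frac{b^4}{b^2+4}\le b^2-2. \tag{12}$$

For $c=2$ we obtain

$$E\{(W_0-2h)_+^2\}\le4e^{-2-2h}e^{1/2+2h}<1. \tag{13}$$

Next, all nonnegative scalars $Y,U,L$ satisfy

$$Y^2\le(Y-U)_+^2+(Y-L)_+^2+2LU.$$

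Indeed, when $U,L\le Y$, the right side exceeds the left by $(Y-U-L)^2$. The other cases follow by replacing $U$ and $L$ with $\min\{U,Y\}$ and $\min\{L,Y\}$.

Take $Y=\tilde r/a$, $U=\Delta_{j+i}/a$, and $L=\theta+2h$. By Eq. (10), $Y-U\le W_i$ and $(Y-L)_+\le(W_0-2h)_+$. Hence, by Eqs. (12)–(13),

$$E\{\tilde r^2\}\le b^2a^2+2La\,E\{\Delta_{j+i}\},\qquad 0\le i<M.$$

Averaging over $i$ and using $wL\le M$, we get

$$wE\{\tilde r^2\}\le wb^2a^2+2a\sum_{i=0}^{M-1}E\{\Delta_{j+i}\}.$$

By Eq. (8), the last term is at most $d_j^2-E\{d_{j+M}^2\}+Ma^2$, which proves Eq. (11). **Q.E.D.**

For the rule (3), we write $r_p=\Delta_{Mp}$. Condition (10) then holds with $j=Mp$, $r=r_p$, and $\tilde r=r_{p+1}$.

### 3.1 The Critical Damping

The next two propositions establish the two sides of Eq. (4).

**Proposition 3.2:** If $\theta\ge\frac14\ln(2M+1)+\frac72$, the sequence generated by the method (2)–(3) converges to an optimal solution with probability 1.

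**Proof:** With $w=M/(\theta+2h)$ and $V_p=d_{Mp}^2+wr_p^2$, Eq. (11) reads

$$E\{V_{p+1}\mid\mathcal F_{Mp}\}\le V_p-\frac w{\theta^2}\big(\theta^2-\theta-2h-b^2\big)r_p^2.$$

The factor in parentheses is positive, because

$$\theta^2-\theta\ge\big(h+\tfrac72\big)\big(h+\tfrac52\big)>h^2+6h+4=2h+b^2.$$

Therefore $\sum_pE\{r_p^2\}<\infty$. Within cycle $p$ we have $a_k=r_p/\theta$ and, by Eq. (7), $\Delta_k\le(1+M/\theta)r_p$. Lemma 2.1 now applies. **Q.E.D.**

The lower bound in Eq. (4) is trivial for $M\le2$. For larger $M$ we give two examples. The second shows that the failure does not depend on a special starting point or on the choice among subgradients.

**Proposition 3.3:** Let $M\ge3$ and $0<\theta\le\frac14\ln(M/2)$. For any $m$ and $C$, each of the following occurs for the method (2)–(3) on some problem that satisfies our assumptions, has polyhedral components, and has $X$ equal to a nonnegative orthant.

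(a) For some $x_0$ and some choice of subgradients, $f(x_{Mp})\to\infty$ geometrically.

(b) There is a nonoptimal $\bar x\in X$ such that, for every $x_0\in X$ sufficiently close to $\bar x$, all components are differentiable at all iterates and $x_{Mp}\to\bar x$.

**Proof:** We take $f_i=CF$ for all $i$, with the same subgradient for every component, so that the method is deterministic. Let

$$N=\Big\lfloor\frac{M-1}2\Big\rfloor,\qquad H=\frac14\sum_{j=1}^N\frac1j>\frac14\ln(N+1)\ge\theta.$$

On $\Re^N$ define

$$\ell_0(y)=\sum_{j=1}^N\frac{y_j}{2j},\qquad \ell_i(y)=\sum_{j=i}^N\frac{y_j}{2j}-y_i,\quad i=1,\dots,N.$$

Their gradients have norm less than 1, since $\|\nabla\ell_0\|^2\le\frac12$ and

$$\|\nabla\ell_i\|^2\le\Big(1-\frac1{2i}\Big)^2+\frac1{4i}<1.$$

For $y\ge0$ we have $\ell_i(y)\le\ell_0(y)$, with equality when $y_1=\dots=y_i=0$.

Let $i(k)=0$ for $0\le k<M-N$, and $i(k)=M-k$ for $M-N\le k<M$. For $a>0$, consider the $M$ steps

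$$y\leftarrow\big(y-a\nabla\ell_{i(k)}\big)_+,\qquad k=0,\dots,M-1, \tag{14}$$

starting from a point with all coordinates in $[0,\,a(N+1)/(2N)]$. We claim that $\ell_{i(k)}(y)=\ell_0(y)$ before step $k$, and that the final point is $(a/2)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

To see this, note that each of the first $M-N\ge N+1$ steps subtracts at least $a/(2N)$ from every coordinate, so these steps lead to $y=0$. The remaining steps use $\ell_N,\dots,\ell_1$, in this order. The step with $\ell_i$ changes only the coordinates $j\ge i$, so $y_1=\dots=y_i=0$ when it is taken. During these steps, coordinate $j$ gains $a$ once and loses $a/(2j)$ exactly $j$ times. This proves the claim.

(a) Let $F=\max_{0\le i\le N}\ell_i$ and $X=\{y\mid y\ge0\}$. Then $F=\ell_0$ on $X$, and $X^*=\{0\}$. Start at $x_0=\frac12\mathbf 1$, use the subgradients in Eq. (14), and let $\rho=H/\theta>1$. If $x_{Mp}=\rho^px_0$, then $r_p=\rho^pH$ and the stepsize is $a=\rho^{p+1}$. By the claim, $x_{M(p+1)}=\rho^{p+1}x_0$. Hence $r_p=\rho^pH$ for all $p$.

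(b) We add a coordinate $t\ge0$ that acts as a clock and breaks the ties. For a small $\eta>0$, let

$$t_k=\eta\big((M-k)^2-\tfrac12\big),\qquad q_k=\eta\big(2(M-k)-1\big),\qquad 1\le k<M,$$

and let $t_0=0$, $q_0=-t_1$. Then $t_k-q_k=t_{k+1}$ for $k<M-1$, while $t_{M-1}-q_{M-1}=-\eta/2$. Moreover,

$$t_0<t_{M-1}<\dots<t_1,\qquad q_0<0<q_{M-1}<\dots<q_1.$$

Placing breakpoints midway between neighboring points $t_k$, we obtain a convex piecewise linear function $\psi=\max_k\psi_k$ with $\psi(0)=0$. Its affine piece $\psi_k$ has slope $q_k$ and is the only maximal piece at $t_k$. Define

$$F(y,t)=\max_{0\le k<M}\big\{\ell_{i(k)}(y)+\psi_k(t)\big\},\qquad X=\{(y,t)\mid y\ge0,\ t\ge0\}.$$

For small $\eta$, all pieces have gradients of norm less than 1. The piece $k=1$ has positive coefficients in all variables, so $F$ attains its minimum $F^*$ over $X$. Since $F(0,t)=\psi(t)$ and $q_0<0$, we have $F^*<0$. Put $\bar x=(\frac12\mathbf 1,0)$, so that $F(a\bar x)=aH$ for $a>0$.

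Suppose first that the damping is $\bar\theta=H-F^*$. Starting from $\bar x$, the stepsize is $a=1$. By induction on $k$, the $y$-coordinates follow Eq. (14), the clock equals $t_k$ before step $k$, and the $k$th piece of $F$ is the only maximal one there.

By continuity, the same pieces are the only maximal ones in a cycle started at any point of $X$ sufficiently close to $\bar x$. The stepsize $a$ of such a cycle is close to 1, so the claim applies, and the last projection resets the clock to 0. The cycle therefore ends at $a\bar x$. The next stepsize $\tilde a=(aH-F^*)/\bar\theta$ satisfies

$$\tilde a-1=\frac H{\bar\theta}\,(a-1).$$

Since $H<\bar\theta$, the argument repeats in every cycle, and $x_{Mp}\to\bar x$.

Finally, the given $\theta$ is smaller than $\bar\theta$. The function $\sqrt{\theta/\bar\theta}\,F$ with damping $\theta$ generates the same iterates as $F$ with damping $\bar\theta$. **Q.E.D.**

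In both examples, the iterates pass through or near an optimal solution in every cycle, but $f$ is never evaluated there. The logarithm is tied to evaluating $f$ at an iterate. Suppose instead that $a_k=r_p/\theta$, where $r_{p+1}$ is the smaller of $r_p$ and the normalized error at the average of the iterates of cycle $p$. Then convexity and Eq. (8) give

$$E\{d_{M(p+1)}^2+2Mr_{p+1}^2/\theta\}\le E\{d_{Mp}^2+Mr_p^2/\theta^2\},$$

so for this different rule $r_p\to0$ with probability 1 whenever $\theta>\frac12$.

### 3.2 Convergence Rate for Known $f^*$

For the rate estimates we keep a margin above the critical damping, and assume that

$$\theta\ge2b=\tfrac12\ln(2M+1)+4. \tag{15}$$

Then Eq. (11) holds for all $w\le\bar w:=M/(2\theta)$, and its coefficient of $r^2$ is at most $M/\theta^2+w/4$. Since $M/\theta^2\le\bar w/2$, the quantity $V_p=d_{Mp}^2+\bar wr_p^2$ satisfies

$$E\{V_{p+1}\mid\mathcal F_{Mp}\}\le V_p-\frac M{8\theta}\,r_p^2. \tag{16}$$

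**Proposition 3.4:** Let $\{x_k\}$ be generated by the method (2)–(3), with $\theta$ as in Eq. (15).

(a) For $\epsilon>0$, let $K$ be the first $p$ such that $f(x_{Mp})\le f^*+\epsilon$. Then

$$E\{K\}\le\log_2\theta+\Big(\frac{8\theta}M+\frac{16}\theta\Big)Q.$$

(b) Suppose that $f(x)-f^*\ge\mu\,dist(x,X^*)$ on $X$ for some $\mu>0$, and let $\kappa=mC/\mu$. Then

$$E\{d_{Mp}^2\}\le\Big(1+\frac M{2\theta}\Big)\Big(1-\frac M{4M+8\theta\kappa^2}\Big)^pd_0^2.$$

**Proof:** (a) Let $w_p=\min\{2^{p+1}M/\theta^2,\ \bar w\}$. Then $M/\theta^2+w_{p+1}/4\le w_p$, so Eq. (11) shows that $E\{d_{Mp}^2+w_pr_p^2\}$ is nonincreasing. For $p_0=\lfloor\log_2\theta\rfloor$ we have $w_{p_0}=\bar w$. Using $r_0\le d_0$, we obtain $E\{V_{p_0}\}\le(1+2M/\theta^2)d_0^2$. By Eq. (16),

$$\sum_{p\ge p_0}E\{r_p^2\}\le\Big(\frac{8\theta}M+\frac{16}\theta\Big)d_0^2.$$

Since $r_p>\epsilon/(mC)$ for $p<K$, the estimate follows.

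(b) We have $V_p\le(\kappa^2+\bar w)r_p^2$ and $V_0\le(1+\bar w)d_0^2$. Substitute the first inequality in Eq. (16) and iterate. **Q.E.D.**

The bound in part (b) decreases by a factor of $e$ every $4M+8\theta\kappa^2$ iterations, which is $O(M+\kappa^2\ln M)$ when Eq. (15) is an equality. The corresponding number in [8], Proposition 3.10, is of order $M\kappa^2$.

The coefficient of $Q$ in part (a) is smallest when $\theta$ is of order $\sqrt M$. It then improves on [8] by a factor of order $\sqrt M$. We next show that both of its terms are needed.

**Proposition 3.5:** For any $m$, $C$, $M$, any $\theta\ge4$, and all sufficiently small $\epsilon$, there are a problem with $d_0=1$ and a choice of subgradients such that

$$K\ge\frac1{1024}\Big(\frac\theta M+\frac1\theta\Big)Q.$$

**Proof:** Let $\varepsilon=\epsilon/(mC)$, so that $Q=\varepsilon^{-2}$. Again $f_i=CF$ and $X$ is a nonnegative orthant. We use the following consequence of Bernoulli's inequality: if $r_{p+1}\ge(1-q)r_p$ from some cycle on, with $0<q\le1$, then halving $r_p$ takes at least $1/(2q)$ cycles.

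If $\theta^2\ge M$, take $F(x)=2\varepsilon x$ on $\Re$ and $x_0=1$. Then $r_0=2\varepsilon$ and $q=4M\varepsilon^2/\theta$. Hence $K\ge\theta Q/(8M)$, which suffices.

If $\theta^2<M$, take $\eta=16\theta\varepsilon/M$ and

$$F(t,y)=\frac t2+\eta\sum_{i=1}^My_i+\frac12\max_{1\le i\le M}(-y_i)_+,\qquad x_0=(1,0).$$

Here $X^*=\{0\}$ and the first stepsize is $a=1/(2\theta)$. At the $i$th step of the first cycle we have $y_i=0$, so we may use the subgradient $(\frac12,\ \eta\mathbf 1-\frac12e_i)$, where $e_i$ is the $i$th unit vector. Its norm is at most 1 for small $\varepsilon$. Since $M>4\theta$, the cycle ends with $t=0$. It also ends with $y_i\ge a(\frac12-M\eta)\ge a/4$ for all $i$, so $r_1\ge2\varepsilon$.

From then on use the subgradient $(\frac12,\eta\mathbf 1)$. Only $y$ moves, and we may take $q=M^2\eta^2/\theta=256\,\theta\varepsilon^2$. Hence $K\ge Q/(512\,\theta)$, which suffices. **Q.E.D.**

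In the last example, the term $Q/\theta$ is caused by a long first cycle with a large stepsize. This term disappears if the cycles are lengthened gradually.

**Proposition 3.6:** Let the cycles have given lengths $M_p$, with $M_0=1$ and $M_p\le M_{p+1}\le2M_p$, and let $k_p=M_0+\dots+M_{p-1}$. In cycle $p$, use

$$\alpha_k=\frac{f(x_{k_p})-f^*}{\theta_p\,mC^2},\qquad\theta_p=\ln(2M_p+1)+8.$$

Then

$$\sum_{p=0}^\infty\frac{M_p}{\theta_p}E\Big\{\big(f(x_{k_p})-f^*\big)^2\Big\}\le11\,m^2C^2d_0^2.$$

**Proof:** Let $w_{p+1}=M_p/(2\theta_p)$ and $w_0=w_1/2\le\frac1{32}$, so that $w_p\ge w_{p+1}/2$ for all $p$. Apply Eq. (11) to cycle $p$ with $w=w_{p+1}$. Since $\theta_p=4(h(M_p)+2)\ge8$, the coefficient of $\Delta_{k_p}^2$ is

$$w_{p+1}\Big(\frac2{\theta_p}+\frac1{16}\Big)\le\frac5{16}w_{p+1}\le w_p-\frac3{32}\,\frac{M_p}{\theta_p}.$$

Take expectations, sum over $p$, and use $d_0^2+w_0\Delta_0^2\le\frac{33}{32}d_0^2$. **Q.E.D.**

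With $M_p=\min\{2^p,M\}$, the expected number of iterations until an $\epsilon$-optimal value is observed is at most $11(\ln(2M+1)+8)Q$, compared with $MQ$ in [8]. Up to the logarithm, this is the bound for a constant stepsize tuned to $\epsilon$. With $M_p=2^p$, the expected error at $k=k_p$ is $O\big(mCd_0\sqrt{\ln k/k}\big)$, although only $\log_2(k+1)$ values of $f$ have been used.

### 3.3 Convergence Rate for Unknown $f^*$

Following [8], we now replace $f^*$ in Eq. (3) with the target level

$$f_p^{\rm lev}=f_p^{\rm rec}-\delta_p,\qquad f_p^{\rm rec}=\min_{0\le j\le p}f(x_{Mj}).$$

We require only that $\delta_p$ be $\mathcal F_{Mp}$-measurable and that $\delta_p\ge\delta_{p+1}\ge\delta>0$. This covers the adjustment procedure (53)–(54) of [8].

**Proposition 3.7:** Let $\theta$ satisfy Eq. (15), and let $K$ be the first $p$ such that $f_p^{\rm rec}\le f^*+\delta_p$. Then

$$E\{K\}\le\frac{8\theta}M\cdot\frac{m^2C^2d_0^2}{\delta^2}+\frac{4\delta_0^2}{\delta^2}.$$

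**Proof:** Write $f_p=f(x_{Mp})$. Let $r_p=(f_p-f_p^{\rm lev})/(mC)$ for $p<K$, and halt the method by setting $r_p=0$ for $p\ge K$.

We verify Eq. (10) for $r=r_p$ and $\tilde r=r_{p+1}$. This is trivial unless $p+1<K$. In that case $f_{p+1}^{\rm lev}>f^*$, so $r_{p+1}\le\Delta_{M(p+1)}$. Furthermore,

$$mCr_{p+1}=(f_{p+1}-f_p^{\rm rec})_++\delta_{p+1}\le(f_{p+1}-f_p)_++mCr_p.$$

Thus Eq. (16) holds, and $\sum_pE\{r_p^2\}\le8\theta d_0^2/M+4r_0^2$. The result follows because $mCr_0\le\delta_0$, and $mCr_p\ge\delta$ for $p<K$. **Q.E.D.**

The corresponding bound in [8], Proposition 3.12, is $m^2C^2d_0^2/\delta^2$. When Eq. (15) is an equality, our first term is smaller by a factor of order $M/\ln M$. Our second term equals 4 when $\delta_0=\delta$.

## 4 Dynamic Stepsize with Arbitrary Bounded Delays

If $f$ is evaluated in parallel with the iterations, its values arrive late and possibly out of order. We model this by

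$$\alpha_k=\frac{f(x_{\tau_k})-f^*}{\theta\,mC^2},\qquad (k-M)_+\le\tau_k\le k, \tag{17}$$

where $\tau_k$ is any $\mathcal F_k$-measurable index. For example, $\tau_k$ may always select the worst of the recent values.

We need a version of Eq. (12) that is uniform over a window of iterations and allows a random bound on the stepsizes. Define

$$R[i,l]=\max_{i\le j\le k\le l}(\Delta_k-\Delta_j),\qquad\beta(N)=1+\ln\big(18N^3\sqrt{2N+1}\big).$$

The proof below uses the distribution function technique of Burkholder [3].

**Lemma 4.1:** Let $0\le i_0<l\le i_0+N$ and $A=\max_{i_0\le k<l}a_k$. Then

$$E\{R[i_0,l]^2\}\le18\,\beta(N)^2\,E\{A^2\}.$$

**Proof:** Write $\beta=\beta(N)$ and $R=R[i_0,l]$. We first show that, for any constant $a>0$ and any $i$ with $i_0\le i\le l$,

$$P\big(R[i,l]>\beta a,\ A\le a\mid\mathcal F_i\big)\le\tfrac1{18}. \tag{18}$$

On this event there are indices $i\le j<k\le l$ and an integer $T\in[1,N]$ such that

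$$A\le a,\qquad\Delta_k-\Delta_j>\beta a,\qquad T-1\le\frac{a_j+\dots+a_{k-1}}a\le T. \tag{19}$$

Fix $(j,k,T)$. Let $\nu$ be the first $v\ge j$ such that $v=k$, or $a_v>a$, or $a_j+\dots+a_v>aT$. This stopping time satisfies the hypotheses of Proposition 2.1. On the event (19), we have $\nu=k$ and $T+1-\sigma\le2$. By Eq. (9) with $s=\frac12$ and Markov's inequality, the event (19) has conditional probability at most $\sqrt{2N+1}\,e^{1-\beta}=1/(18N^3)$. There are at most $N^3$ triples, so Eq. (18) follows.

Now let $t>0$ and $a=t/\beta\le t$. On the event $R>t$, let $i$ be the first index with $R[i_0,i]>t$. If $A\le a$, then $R[i_0,i]\le2t$ by Eq. (7). Also $R\le R[i_0,i]+R[i,l]$. Applying Eq. (18) for each possible value of the stopping time $i$, we obtain

$$P(R>3t)\le\tfrac1{18}P(R>t)+P(\beta A>t).$$

Multiplying by $2t$ and integrating over $t>0$ gives

$$\tfrac19E\{R^2\}\le\tfrac1{18}E\{R^2\}+\beta^2E\{A^2\}.$$

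Since $R$ is bounded, the result follows. **Q.E.D.**

**Proposition 4.1:** Let $\{x_k\}$ be generated by the method (2) with the stepsize (17), where $\theta\ge24\,\beta(3M)$. Then

$$\sum_{k=0}^\infty E\Big\{\big(f(x_k)-f^*\big)^2\Big\}\le2\theta\,m^2C^2d_0^2+6M\big(f(x_0)-f^*\big)^2,$$

and $\{x_k\}$ converges to an optimal solution with probability 1.

**Proof:** Set $\Delta_k=\Delta_0$ for $k<0$, and let $I_p=\{Mp,\dots,M(p+1)-1\}$. Define

$$S_p=\max_{k\in I_p}\Delta_k,\qquad J_p=\min_{k\in I_{p-1}\cup I_p}\Delta_k.$$

For $p\ge-1$, let $R_p=R\big[(M(p-1))_+,\ M(p+2)-1\big]$, so that $S_{p+1}\le J_p+R_p$. The stepsizes in this window are at most $\max_{p-2\le i\le p+1}S_i/\theta$. Lemma 4.1 therefore gives

$$E\{R_p^2\}\le\frac1{32}\sum_{i=p-2}^{p+1}E\{S_i^2\}.$$

Fix an integer $q\ge1$, and let $Z=\sum_{p=0}^qE\{S_p^2\}$. Summing $S_{p+1}^2\le2J_p^2+2R_p^2$ over $p=-1,\dots,q-1$, we obtain

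$$Z\le2\Delta_0^2+2\sum_{p=0}^{q-1}E\{J_p^2\}+\frac14\big(Z+3\Delta_0^2\big). \tag{20}$$

For $k\in I_p$ with $p\ge0$, we have $a_k\Delta_k\ge J_p^2/\theta$ and $a_k^2\le(S_{p-1}^2+S_p^2)/\theta^2$. Summing Eq. (8) over $k<Mq$ and multiplying by $\theta/M$ yields

$$2\sum_{p=0}^{q-1}E\{J_p^2\}\le\frac{\theta d_0^2}M+\frac{2Z+\Delta_0^2}\theta.$$

Substituting this in Eq. (20) and using $\theta\ge8$, we find that $Z\le\theta d_0^2/M+Z/2+3\Delta_0^2$. Letting $q\to\infty$,

$$\sum_{k=0}^\infty E\{\Delta_k^2\}\le M\sum_{p=0}^\infty E\{S_p^2\}\le2\theta d_0^2+6M\Delta_0^2.$$

This is the stated estimate. It also shows that $\sum_kE\{a_k^2\}<\infty$, so Lemma 2.1 applies. **Q.E.D.**

The rule (3) is a special case of the rule (17), so by Proposition 3.3 the order $\ln M$ of the damping in Proposition 4.1 cannot be reduced. We have not determined the best constant for arbitrary delays. The examples of Proposition 3.3 have dimension about $M/2$, and the critical damping in fixed dimension may be smaller.
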